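\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcounter{prgline}
\newenvironment{program}{\begin{list}{\arabic{prgline}}{\usecounter{prgline}%
 \setlength{\itemsep}{0pt}\setlength{\parsep}{0pt}%
 \setlength{\labelsep}{1em}\setlength{\leftmargin}{2.5em}}}{\end{list}}
\newcommand{\ind}{\hspace*{1.2em}}
\newcommand{\kw}[1]{\textbf{#1}}

\newcommand{\hamsat}{\textsc{max hamming sat}}
\newcommand{\hamcsp}{\textsc{max hamming csp}}
\newcommand{\hamxsat}{\textsc{max hamming xsat}}
\newcommand{\Mid}{\mathit{Mid}}
\newcommand{\Sep}{\mathit{Sep}}
\newcommand{\Probe}{\mathit{Probe}}
\newcommand{\Count}{\mathit{Count}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\eps}{\varepsilon}

\title{Polynomial Space Algorithms for Max Hamming Problems}
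\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A max Hamming problem asks for two solutions that are as far apart as possible. We study how much more this costs than an exhaustive search for one solution, when space is polynomial and the constraints are only assumed to be checkable in polynomial time. For $n$ variables with $q$ values each we give a randomized algorithm that runs in time $O^*((q+o(q))^n)$ as $q\to\infty$. The base is asymptotically optimal among algorithms that access the constraints only by checking assignments. The same algorithm finds two feasible permutations at maximum distance in time $O^*(n!\,2^{o(n)})$. For Boolean variables we give a different, deterministic algorithm, which lowers the polynomial space bound for \hamsat\ from $O^*(4^n)$ to $O^*(2.459^n)$.
\end{abstract}

\section{Introduction}

Someone who asks for a second solution to a problem usually wants it to differ from the first. The basic question about such requests is whether two solutions at maximum Hamming distance are much more expensive to find than a single solution. Crescenzi and Rossi \cite{CR} introduced the problem for Boolean constraints and studied its approximability, and Hebrard \emph{et al.}~\cite{HHOW} treated it in constraint programming. Angelsmark and Thapper \cite{AT} gave exact algorithms that call a solver for the base problem. If the solver is exhaustive search, they use polynomial space and take time $O^*(4^n)$ for \hamsat\ and $O^*((q^2+q)^n)$ for \hamcsp. Here $n$ is the number of variables, $q$ is the domain size and $O^*$ hides polynomial factors.

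Dahll\"of \cite{Dah} solved \hamxsat\ in polynomial space and time $O(1.8348^n)$, a bound that Hoi and Stephan \cite{HS} lowered to $O(1.4983^n)$. He pointed to scheduling and clique problems as further targets, and concluded by suggesting that $4^n$ could be beaten for \hamsat. Austrin \emph{et al.}~\cite{ABGLS} reached time $O^*(2^n)$ with the fast Fourier transform, but their algorithm stores a table with $2^n$ entries. We know of no published polynomial space algorithm for arbitrary formulae with a base below 4. Recent preprints give subexponential algorithms for constraints of bounded width and for \textsc{xsat}, see \cite{Gas,CJZ}. They do not cover arbitrary formulae or constraints, and we make no use of them.

In this paper we consider max Hamming problems in polynomial space, assuming only that solutions can be recognized in polynomial time. For domain size $q$, standard inclusion--exclusion takes time $O^*((2q)^n)$, as we recall in Section~\ref{sec:sep}. This is the bound to beat. Like $4^n$ in the Boolean case, it exceeds the cost of exhaustive search by a factor of $2^n$.

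We present two algorithms, $\Mid$ and $\Sep$. The first is deterministic and solves \hamsat\ in time $O^*(2.459^n)$, which confirms Dahll\"of's suggestion in the polynomial space setting of his paper. The second is our main result. It shows that over large domains almost all of the factor $2^n$ can be removed. It is randomized with one-sided error, and for every $q$ above an absolute constant it solves \hamcsp\ in time
\[
O^*\bigl(2^{\eps(q)n}q^n\bigr),\qquad\text{where}\quad
\eps(q)=O\Biggl(\sqrt{\frac{(\log\log q)^3}{\log q}}\,\Biggr).
\]
If the domain grows with $n$, however slowly, two solutions at maximum distance thus cost only a factor $O^*(2^{o(n)})$ more than an exhaustive search for one. The same holds when the solutions are permutations of $n$ objects, as in scheduling, or $n$-element subsets of a universe of size $\omega(n)$. An algorithm that learns about the instance only by checking assignments needs $\Omega(q^n)$ checks to tell one solution from none. For such algorithms the base $q+o(q)$ is therefore asymptotically optimal. The result is of a theoretical nature, since our $\eps(q)$ is below 1 only for enormous $q$.

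Several ingredients have a history. $\Mid$ searches around the points of a covering, as in the local search of Dantsin \emph{et al.}~\cite{Dan}; related coverings of pairs are used for nearest neighbours and orthogonal vectors \cite{MO,NW}. $\Sep$ uses colour coding \cite{AYZ}, which Hanaka \emph{et al.}~\cite{HKKO} applied to diverse solutions. It counts pairs of sets by inclusion--exclusion, like Bj\"orklund \emph{et al.}~\cite{BHKK}, and it borrows a ball growing argument from the metric embeddings of Bourgain \cite{Bou} and Matou\v{s}ek \cite{Mat}. The new idea is to use ball growing to make almost all terms of the inclusion--exclusion formula vanish, and to do so without storing the sets involved.

Section 2 contains definitions. Section 3 presents and analyzes the two algorithms, and Section 4 discusses what remains open.

\section{Preliminaries}

An instance consists of a set of \emph{candidates} and a polynomial time test that tells which candidates are \emph{solutions}. In \hamcsp\ the candidates are the assignments $\{1,\ldots,q\}^n$, and the \emph{distance} $d(x,y)$ is the number of variables on which $x$ and $y$ disagree. In \hamsat\ the candidates are $\{0,1\}^n$ and the test evaluates a formula. The task is to compute the largest distance $D$ between two, possibly equal, solutions. If there is no solution then $D=\bot$, which counts as smaller than every number.

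Logarithms have base 2, and $h$ is the binary entropy function. We use the bound $\sum_{i\le\kappa n}\binom ni\le 2^{h(\kappa)n}$ for $\kappa\le 1/2$. Domains are listed in the input, and $O^*$ hides a polynomial in the input size whose degree does not depend on $q$.

For $\Sep$ it is convenient to view candidates as sets. A \emph{search space} has a ground set $E$, listed in the input and partitioned into \emph{rows} $E_1,E_2,\ldots$, with a positive integer $n_i$ for each row. Its candidates are $N\ge1$ subsets of $E$, each having exactly $n_i$ elements in $E_i$ for every $i$. We put $n=\sum_i n_i$ and $d(x,y)=n-|x\cap y|$.

A \emph{prescription} is a partition of $E$ that refines the rows, with an integer for each class. A candidate \emph{meets} it if it has the prescribed number of elements in every class. The search space is \emph{searchable} if one can decide in polynomial time whether some candidate meets a given prescription. Following the terminology of \cite{ALWZ}, it is \emph{$q$-spread} if every $T\subseteq E$ is contained in at most $N/q^{|T|}$ candidates. We assume that the integers $N$ and $q$ are known. Both properties concern the candidates only, and put no restriction on the solutions. There are three main examples.

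\begin{enumerate}
\item \emph{Assignments.} Row $i$ consists of the $q$ possible values of variable $i$, and $n_i=1$. Here $N=q^n$, and the space is clearly searchable and $q$-spread.
\item \emph{Permutations.} Row $i$ consists of the $n$ possible images of $i$, and the candidates are the $N=n!$ bijections. Meeting a prescription is a bipartite matching problem. Since $n!/(n-t)!\ge (n!)^{t/n}\ge(n/3)^t$, the space is $\lfloor n/3\rfloor$-spread for $n\ge3$.
\item \emph{Subsets.} There is a single row with $m$ elements, and all $N=\binom mn$ subsets of size $n$ are candidates. The space is clearly searchable. It is $\lfloor m/n\rfloor$-spread, since $\binom{m-t}{n-t}\le\binom mn(n/m)^t$.
\end{enumerate}
In the first two examples $d$ is the Hamming distance. In the third it is half the Hamming distance between characteristic vectors.

We order candidates lexicographically by their characteristic vectors. An element can be forced into or out of a candidate by splitting it off as a class of its own. In a searchable space we can therefore traverse the candidates that meet a prescription and contain a given set, forwards or backwards, in polynomial time per step. We can also list the sets of size less than $j$ that are contained in some candidate, in polynomial time per set, by a depth-first search that adds elements in increasing order. All of this takes polynomial space.

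\section{Exact Algorithms for Max Hamming Problems}

We begin with $\Mid$, which is the simpler algorithm and handles Boolean variables. The presentation of $\Sep$ does not depend on it. Both algorithms are written so as to return $D$, and we indicate how they also yield two solutions at that distance.

\subsection{Using Midpoints}

Write $\bar y$ for the complement of $y\in\{0,1\}^n$. Since $d(x,y)=n-d(x,\bar y)$, we are looking for a solution that is as close as possible to the complement of a solution. Say that $z$ lies \emph{between} $u$ and $v$ if $d(u,z)+d(z,v)=d(u,v)$. Equivalently, $z$ does not differ from both $u$ and $v$ on any variable.

The algorithm guesses a point $z$ between $x$ and $\bar y$ and then looks for the two ends, one after the other. Few guesses are needed, because many points lie between the ends. The second search is the cheaper one, since it only has to move away from the first end. We therefore place $z$ a little off the middle. Let $\gamma=7/15$ and $r(k)=\lfloor\gamma k\rfloor$.

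\begin{lemma}\label{lem:cover}
For $b\ge 1$ and $0\le k\le b$ there is a set $Z_k\subseteq\{0,1\}^b$ of size at most $\lceil 2b\,2^b/\binom{k}{r(k)}\rceil$ with the following property. Whenever $d(u,v)=k$, some $z\in Z_k$ lies between $u$ and $v$ and has $d(u,z)=r(k)$.
\end{lemma}

\begin{proof}
Draw the stated number of points independently and uniformly. A given pair $(u,v)$ is served by $\binom{k}{r(k)}$ points, so it is missed with probability at most $e^{-2b}$. There are at most $4^b<e^{2b}$ pairs.
\end{proof}

The block length $b$ is a constant that we choose in the proof of Theorem~\ref{thm:midtime}, so the sets $Z_k$ are fixed tables. By adding fewer than $b$ variables that must be false, we may assume that $b$ divides $n$.

\begin{program}
\item \kw{algorithm} $\Mid$
\item $\ans:=\bot$
\item \kw{for} every $(k_1,\ldots,k_{n/b})\in\{0,\ldots,b\}^{n/b}$ \kw{do}
\item \ind $k:=\sum_i k_i$; \ $r:=\sum_i r(k_i)$
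\item \ind \kw{for} every $z\in Z_{k_1}\times\cdots\times Z_{k_{n/b}}$ \kw{do}
\item \ind\ind \kw{if} some solution has distance $r$ from $z$ \kw{then}
\item \ind\ind\ind let $x$ be the first such solution
\item \ind\ind\ind \kw{for} every set $J$ of $k-r$ variables on which $x$ and $z$ agree \kw{do}
\item \ind\ind\ind\ind let $y$ be $\bar z$ with the variables of $J$ flipped
\item \ind\ind\ind\ind \kw{if} $y$ is a solution \kw{then} $\ans:=\max(\ans,d(x,y))$
\item \kw{return} $\ans$
\end{program}

\begin{theorem}
$\Mid$ returns $D$ for every instance with candidates $\{0,1\}^n$.
\end{theorem}

\begin{proof}
Line 10 only records distances between solutions, so $\ans\le D$. Suppose that $x^*$ and $y^*$ are solutions at distance $D$, and let $v$ be the complement of $y^*$. Let $k_i$ be the distance between $x^*$ and $v$ on block $i$. Then $k=n-D$, and by the maximality of $D$ every solution has distance at least $k$ from $v$.

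Applying Lemma~\ref{lem:cover} to each block, we see that Line 5 tries a point $z$ with $d(x^*,z)=r$ and $d(z,v)=k-r$. Line 7 then finds a solution $x$, which need not be $x^*$. However,
\[
k\le d(x,v)\le d(x,z)+d(z,v)=k,
\]
so $z$ lies between $x$ and $v$. Hence the set of variables on which $z$ and $v$ differ is tried as $J$. For this set $y=y^*$ and $d(x,y)=n-k=D$. In particular, Line 10 encounters an optimal pair.
\end{proof}

\begin{theorem}\label{thm:midtime}
For a suitable constant $b$, $\Mid$ runs in polynomial space and time $O^*(2.459^n)$.
\end{theorem}

\begin{proof}
Apart from the fixed tables, only loop variables are stored. For each $z$ at most $\binom nr+\binom{n-r}{k-r}$ candidates are tested. With $a=0.229$ the binomial theorem gives
\[
\binom nr\le(1+a)^na^{-r},\qquad \binom{n-r}{k-r}\le(1+a)^{n-r}a^{r-k}.
\]
Both bounds are products over the blocks. The number of tests is thus at most $X^{n/b}+Y^{n/b}$, where
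\[
X=\sum_{k=0}^b|Z_k|\,(1+a)^ba^{-r(k)},\qquad
Y=\sum_{k=0}^b|Z_k|\,(1+a)^{b-r(k)}a^{r(k)-k}.
\]
Let $\beta=\gamma^\gamma(1-\gamma)^{1-\gamma}$. Stirling's formula gives $\binom k{r(k)}=\Omega(\beta^{-k}/(k+1))$, and so $|Z_k|=O(b^22^b\beta^k)$. Replacing $r(k)$ by $\gamma k$ in the exponents changes each term by a bounded factor. Therefore
\begin{align*}
X&=O(b^2)\,(2+2a)^b\sum_{k=0}^b\Bigl(\frac{\beta}{a^\gamma}\Bigr)^k,\\
Y&=O(b^2)\,(2+2a)^b\sum_{k=0}^b\Bigl(\frac{\beta}{(1+a)^\gamma a^{1-\gamma}}\Bigr)^k.
\end{align*}
Numerically, $\beta<0.5012$, while $a^\gamma>0.5026$ and $(1+a)^\gamma a^{1-\gamma}>0.5016$. Both sums are therefore bounded, and $X$ and $Y$ are in $O(b^2\,2.458^b)$. For a large enough $b$ they are at most $2.459^b$.
\end{proof}

\subsection{Using Separation and Counting}\label{sec:sep}

For large domains it is not enough to search for the two solutions in regions chosen in advance. Suppose that we fix a list of pairs $(X,Y)$ of sets of assignments, where every member of $X$ has distance $n$ from every member of $Y$, and that we search both sets exhaustively. On each variable $X$ and $Y$ use disjoint sets of values, so $|X||Y|\le(q/2)^{2n}$ and hence $|X|+|Y|\ge|X||Y|(2/q)^n$. To cover all $(q(q-1))^n$ pairs at distance $n$, the list must have total size at least $(2q-2)^n$.

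We will count pairs of solutions instead. From now on the search space is searchable and $q$-spread. The following helper algorithm takes two sets $F$ and $G$ of candidates, given by membership tests, and a positive integer $j$.

\begin{program}
\item \kw{algorithm} $\Count(F,G,j)$
\item set $S_0,\ldots,S_{j-1}$ to $0$
\item \kw{for} every set $T$ with $|T|<j$ that lies in some candidate \kw{do}
\item \ind traverse the candidates containing $T$; say $f$ are in $F$ and $f'$ in $G$
\item \ind $S_{|T|}:=S_{|T|}+ff'$
\item \kw{for} $a:=0$ \kw{to} $j-1$ \kw{do}
\item \ind \kw{if} $\sum_{i=a}^{j-1}(-1)^{i-a}\binom ia S_i\ne0$ \kw{then return} $n-a$
\item \kw{return} $\bot$
\end{program}

\begin{lemma}\label{lem:count}
Suppose that $|u\cap v|<j$ for all $u\in F$ and $v\in G$. Then $\Count(F,G,j)$ returns the largest distance in $F\times G$, or $\bot$ if there is no pair. If the membership tests use polynomial space, and running them once on every candidate takes total time $O^*(N)$, then $\Count$ runs in polynomial space and time $O^*\bigl(N\sum_{i<j}\binom ni\bigr)$.
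\end{lemma}

\begin{proof}
A pair with $|u\cap v|=t$ contributes $\binom ti$ to $S_i$. If $t<a$ it contributes nothing to the sum in Line 7. If $a\le t<j$ it contributes
\[
\sum_{i=a}^{t}(-1)^{i-a}\binom ia\binom ti=\binom ta\sum_{i=a}^t(-1)^{i-a}\binom{t-a}{i-a},
\]
which is 1 for $t=a$ and 0 otherwise. The sum thus counts the pairs at distance $n-a$. As for the time, Line 4 tests every candidate exactly $\sum_{i<j}\binom ni$ times.
\end{proof}

Taking $j=n+1$, and letting $F$ and $G$ consist of all solutions, gives the bound $O^*(2^nN)$ mentioned in the introduction. We want to take $j$ much smaller. For this we need sets $F$ and $G$ that contain the two ends of an optimal pair, although no member of $F$ has a large intersection with a member of $G$.

The plan is as follows. We thin out the solutions and join two of the remaining ones if they share at least $j$ elements. Few candidates contain a given $j$-set, so this graph is cheap to explore locally. If the optimal pair is joined by a short path, exploration finds it. Otherwise a random cut separates its two ends and provides $F$ and $G$. The difficulty is that nothing of exponential size can be stored, so membership in $F$ and $G$ has to be recomputed at polynomial average cost per candidate.

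\paragraph{Parameters.} Let
\[
K=\lceil\log q\rceil,\qquad \rho=\Bigl\lceil\sqrt{K/\log K}\Bigr\rceil,\qquad
\kappa=\frac{(4\rho+3)\log(8K)}{\log q}.
\]
Then $\kappa=\Theta(\sqrt{(\log K)/K})$. Fix an absolute constant $q_0$ such that $K\ge3$ and $\kappa\le1/2$ for all $q\ge q_0$, and assume that $q\ge q_0$. Put
\[
j=\lceil\kappa n\rceil,\qquad M=(4K)^n,\qquad \Delta=2^nM,\qquad U=\lceil N/M\rceil .
\]
We have $1\le j\le n$, so some $j$-set lies in a candidate. As the space is $q$-spread,
\begin{equation}\label{eq:par}
N\ge q^j\ge\Delta^{4\rho+3},\qquad\text{and consequently}\qquad N\le MU\le2N.
\end{equation}
Counting incidences between elements and candidates gives $nN\le|E|N/q$. Hence $q\le|E|$, and $K$ and $\rho$ are bounded by the input size.

\paragraph{Cells.} Reserve $Kn_i$ colours for row $E_i$, and give each element of the row one of these colours, independently and uniformly. The \emph{profile} of a candidate records how many elements it has of each colour. It is a vector of $Kn$ nonnegative integers with sum $n$, and there are at most $(e(K+1))^n\le M$ such vectors. The candidates with a given profile form a \emph{cell}. A cell is defined by a prescription, so it can be traversed. The first solution of a cell, if there is one, is its \emph{leader}.

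\paragraph{The graph.} A solution $z$ is a \emph{vertex} if no earlier solution in its cell shares $j$ or more elements with $z$. Two vertices are adjacent if they share at least $j$ elements; in particular every vertex is adjacent to itself. The ball $B_r(v)$ is the set of vertices that can be reached from $v$ in at most $r$ steps.

\paragraph{Gaps.} Starting from a solution $z$, walk backwards through its cell. If the previous solution is reached after $t<U$ steps, the \emph{gap} of $z$ is $g(z)=t$. In all other cases, including the case that $z$ is a leader, $g(z)=U$. Thus $g(z)$ can be computed in time $O^*(g(z))$. For a set $X$ of solutions we write $g(X)=\sum_{z\in X}g(z)$. Within one cell, the gaps of the solutions other than the leader add up to less than the size of the cell. Hence
\begin{equation}\label{eq:gap}
g(X)\le N+MU\le3N\qquad\text{for every set $X$ of solutions.}
\end{equation}
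A vertex with gap $U$ is an \emph{anchor}. Every leader is an anchor.

\paragraph{Marks.} Given an integer $\ell$, choose a uniformly random affine map $\tau$ from $\mathrm{GF}(2)^E$ to $\mathrm{GF}(2)^\ell$. We apply it to characteristic vectors and read its values as integers in $\{0,\ldots,2^\ell-1\}$. The values $\tau(z)$ are uniform and pairwise independent, and $\tau$ can be stored in polynomial space. A vertex $z$ is \emph{marked} if $\tau(z)<g(z)$. A vertex is thus marked with probability proportional to the time needed to compute its gap. This is why a ball that is unlikely to contain a mark will also be cheap to inspect.

\medskip
The second helper algorithm looks for a mark in a ball, and gives up if this becomes expensive.

\begin{program}
\item \kw{algorithm} $\Probe(v,r)$
\item $\mathit{spent}:=0$; \ $\mathit{found}:=\mathit{no}$
\item \kw{for} every $z\in B_r(v)$ with $\tau(z)<U$ \kw{do}
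\item \ind $\mathit{spent}:=\mathit{spent}+g(z)$
\item \ind \kw{if} $\mathit{spent}>2U$ \kw{then return} $\mathit{abort}$
\item \ind \kw{if} $\tau(z)<g(z)$ \kw{then} $\mathit{found}:=\mathit{yes}$
\item \kw{return} $\mathit{found}$
\end{program}

Every marked vertex has $\tau(z)<U$. So unless it aborts, $\Probe(v,r)$ correctly reports whether $B_r(v)$ contains a marked vertex. In the main algorithm below, Lines 9 and 10 only define membership tests. The sets themselves are never built.

\begin{program}
\item \kw{algorithm} $\Sep$
\item $\ans:=\bot$
\item \kw{repeat} $\lceil200\cdot2^{2n/K}M^{1/\rho}\rceil$ \kw{times}
\item \ind choose a random colouring
\item \ind \kw{for} every anchor $u$ and every $v\in B_{2\rho}(u)$ \kw{do}
\item \ind\ind $\ans:=\max(\ans,d(u,v))$
\item \ind \kw{for} $r:=0$ \kw{to} $\rho-1$ and $\ell:=1$ \kw{to} $\lceil\log(48N)\rceil$ \kw{do}
\item \ind\ind choose a random map $\tau$ with $\ell$ output bits
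\item \ind\ind let $F$ consist of the anchors $u$ with $\Probe(u,r)=\mathit{yes}$
\item \ind\ind let $G$ consist of the anchors $v$ with $\Probe(v,r+1)=\mathit{no}$
\item \ind\ind $\ans:=\max(\ans,\Count(F,G,j))$
\item \kw{return} $\ans$
\end{program}

The correctness proof rests on two lemmas, one for each random choice.

\begin{lemma}\label{lem:leaders}
If the instance has a solution, then with probability at least $2^{-2n/K}$ over the colouring there are two, possibly equal, leaders at distance $D$.
\end{lemma}

\begin{proof}
Fix solutions $x$ and $y$ at distance $D$, and reveal the colours of $x\setminus y$ first. They include at most $n_i$ of the $Kn_i$ colours of row $i$. The elements of $y\setminus x$ therefore avoid all of them with probability at least $(1-1/K)^n\ge2^{-2n/K}$.

Suppose that this happens. Every colour class $C$ then misses $x\setminus y$ or $y\setminus x$, so $\min(|x\cap C|,|y\cap C|)=|x\cap y\cap C|$. Let $x'$ and $y'$ be the leaders of the cells of $x$ and $y$. They have the same profiles as $x$ and $y$, and hence
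\[
|x'\cap y'|\le\sum_C\min(|x\cap C|,|y\cap C|)=|x\cap y|.
\]
Thus $d(x',y')\ge D$, with equality because $D$ is the maximum.
\end{proof}

\begin{lemma}\label{lem:sep}
Fix a colouring, and let $x$ and $y$ be anchors with $y\notin B_{2\rho}(x)$. Then Line 7 of $\Sep$ tries values $r$ and $\ell$ for which, with probability at least $M^{-1/\rho}/96$ over $\tau$, one of $x$ and $y$ is in $F$ and the other is in $G$.
\end{lemma}

\begin{proof}
Let $W_r=\max\bigl(g(B_r(x)),g(B_r(y))\bigr)$. This sequence is nondecreasing and $W_0=U$. By (\ref{eq:par}) and (\ref{eq:gap}) we have $W_\rho\le3MU$. So there is an $r<\rho$ with
\[
W_{r+1}\le(3M)^{1/\rho}W_r\le3M^{1/\rho}W_r.
\]
The graph is undirected, so we may exchange $x$ and $y$ and assume that $g(B_r(x))=W_r$. Put $X=B_r(x)$ and $Y=B_{r+1}(y)$. These balls are disjoint, since $2r+1<2\rho$. Choose $L=2^\ell$ with $8W_{r+1}\le L<16W_{r+1}$. Then $U\le L<48N$ and $g(X\cup Y)\le L/4$.

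For $z\in X$ let $\mathcal E_z$ be the event that
\begin{enumerate}
\item[(i)] $z$ is marked,
\item[(ii)] no other vertex of $X\cup Y$ is marked, and
\item[(iii)] the vertices $z'\ne z$ of $X\cup Y$ with $\tau(z')<U$ have total gap at most $U$.
\end{enumerate}
The probability of (i) is $g(z)/L$. Conditioned on (i), each $\tau(z')$ with $z'\neq z$ is still uniform. The expected number of other marked vertices in $X\cup Y$ is then at most $g(X\cup Y)/L\le1/4$, and the expectation of the total in (iii) is at most $(U/L)\,g(X\cup Y)\le U/4$. By Markov's inequality each of (ii) and (iii) fails with conditional probability at most $1/4$. Hence $\Pr[\mathcal E_z]\ge g(z)/(2L)$.

The events $\mathcal E_z$ are disjoint, by (i) and (ii). One of them therefore occurs with probability at least
\[
\frac{g(X)}{2L}\ge\frac{W_r}{32W_{r+1}}\ge\frac{M^{-1/\rho}}{96}.
\]
If $\mathcal E_z$ occurs, then $\Probe(x,r)$ spends at most $U+g(z)\le2U$ and returns \emph{yes}, while $\Probe(y,r+1)$ spends at most $U$ and returns \emph{no}.
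\end{proof}

\begin{theorem}\label{thm:sepcorrect}
On a searchable $q$-spread search space with $q\ge q_0$, $\Sep$ never returns more than $D$, and it returns $D$ with probability at least $3/4$.
\end{theorem}

\begin{proof}
We first check that every call in Line 11 satisfies the intersection condition of Lemma~\ref{lem:count}, whatever the random choices. Suppose that $u\in F$ and $v\in G$ share at least $j$ elements. They are then adjacent vertices, so $B_r(u)\subseteq B_{r+1}(v)$. But the first ball contains a marked vertex and the second does not, a contradiction. It follows that every number recorded in Line 6 or Line 11 is the distance between two solutions. This proves the first claim, and also the second if there is no solution.

Otherwise, consider one round of the loop in Line 3. By Lemma~\ref{lem:leaders}, with probability at least $2^{-2n/K}$ there are anchors $x$ and $y$ with $d(x,y)=D$. If $y\in B_{2\rho}(x)$, Line 6 records $D$. If not, Lemmas~\ref{lem:count} and~\ref{lem:sep} show that Line 11 records $D$ with probability at least $M^{-1/\rho}/96$. The rounds are independent, so all of them fail with probability at most $e^{-200/96}<1/4$.
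\end{proof}

We turn to the running time. The next lemma shows that the graph can be explored for the price of computing the gap of one anchor.

\begin{lemma}\label{lem:explore}
In polynomial space and time $O^*(U)$ one can decide whether a solution is a vertex. Within the same bounds one can list $B_r(v)$ without repetitions, for any vertex $v$ and any $r\le2\rho$.
\end{lemma}

\begin{proof}
Let $s=N/q^j\ge1$. Every $j$-set lies in at most $s$ candidates. To decide whether $z$ is a vertex we traverse, for each $j$-subset of $z$, the candidates that contain it. This takes time $O^*(2^ns)$.

Next we list the neighbours of a vertex $v$. If $z$ is a neighbour and $T$ is a $j$-subset of $z\cap v$, then $z$ is the first solution of its cell that contains $T$, because $z$ is a vertex. So we go through the at most $\Delta$ combinations of a $j$-subset $T$ of $v$ and a profile. For each we find the first solution with that profile that contains $T$, if there is one, and output it if it is a vertex. This lists exactly the neighbours of $v$, possibly with repetitions. There are at most $\Delta$ outputs and the time is $O^*(\Delta^2s)$.

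Nesting this procedure to depth $r$ lists the ends of all walks of length $r$ from $v$. As every vertex is adjacent to itself, these ends make up $B_r(v)$. The list has at most $\Delta^r$ entries and is produced by at most $\Delta^r$ neighbour listings, of which at most $r$ are active at a time. To remove repetitions, we rerun the enumeration for each entry and keep the entry only if it has not occurred before. The total time is $O^*(\Delta^{2r+2}s)$. Finally, (\ref{eq:par}) gives $\Delta^{4\rho+2}s\le N/\Delta\le U$, which bounds the time for both tasks.
\end{proof}

\begin{theorem}\label{thm:septime}
On a searchable $q$-spread search space with $q\ge q_0$, $\Sep$ runs in polynomial space and time $O^*(2^{\eps(q)n}N)$, where $\eps(q)=O\bigl(\sqrt{(\log\log q)^3/\log q}\,\bigr)$.
\end{theorem}

\begin{proof}
The following bounds hold for all outcomes of the random choices.

\noindent\textbf{Lines 5--6:} To decide whether a candidate is an anchor, we first test whether it is a solution. If it is, we compute its gap, and only if the gap is $U$ do we test whether it is a vertex. By (\ref{eq:gap}), computing all gaps takes time $O^*(N)$, and at most $3N/U$ solutions have gap $U$. By Lemma~\ref{lem:explore}, each of these needs further time $O^*(U)$, including the listing of its ball. The total is $O^*(N)$.

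\noindent\textbf{Lines 9--10:} A call of $\Probe$ lists one ball and computes gaps that sum to at most $3U$, so it takes time $O^*(U)$. It is only made for anchors. Hence testing every candidate once for membership in $F$ and $G$ takes total time $O^*(N)$. The tests pass no information to each other, so the order in which they are run is irrelevant.

\noindent\textbf{Line 11:} Since $j-1<\kappa n$, Lemma~\ref{lem:count} bounds each call by $O^*(2^{h(\kappa)n}N)$. There are polynomially many calls in a round.

Multiplying by the number of rounds gives time $O^*(2^{\eps(q)n}N)$ with
\[
\eps(q)=\frac2K+\frac{\log(4K)}{\rho}+h(\kappa).
\]
As $h(\kappa)=O(\kappa\log(1/\kappa))$, every term is in $O\bigl(\sqrt{(\log K)^3/K}\,\bigr)$, and $K=\lceil\log q\rceil$. Besides the polynomial work space of its subroutines, $\Sep$ stores one colouring, one affine map and a few counters.
\end{proof}

If the optimum is recorded in Line 6, two solutions that attain it are at hand. If it is recorded in Line 11, we go through the elements of $E$. For each one we restrict $F$ either to its members that contain the element or to those that do not, choosing an alternative that preserves the value of $\Count$. We then do the same for $G$. After $2|E|$ further calls a single pair remains. The error probability can be made exponentially small by repetition. The three search spaces of Section 2 now give the following.

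\begin{corollary}
For any polynomial time test, two solutions at maximum Hamming distance can be found, if solutions exist, by a bounded-error randomized algorithm in polynomial space and time
\begin{enumerate}
\item $O^*\bigl((2^{\eps(q)}q)^n\bigr)$ for assignments to $n$ variables with $q\ge q_0$ values, where $2^{\eps(q)}q=q+o(q)$ as $q\to\infty$;
\item $O^*\bigl(n!\,2^{o(n)}\bigr)$ for permutations of $n$ objects;
\item $O^*\bigl(\binom mn2^{o(n)}\bigr)$ for $n$-element subsets of an $m$-element set, provided that $m/n\to\infty$.
\end{enumerate}
\end{corollary}

\section{Conclusions}

Over growing domains, two solutions at maximum Hamming distance can be found by a randomized polynomial space algorithm within a subexponential factor of the time for one exhaustive search. Over the Boolean domain the base 4 can be lowered to 2.459.

We have not reached the base 2 for \hamsat, nor the base $q$ for any fixed domain, and we do not know whether this is possible in polynomial space. Two further questions concern $\Sep$. The first is whether it can be derandomized. The second is whether it extends to three or more solutions. There the terms of the inclusion--exclusion formula no longer split into independent counts, as they do in Line 5 of $\Count$.

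\end{document}
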